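\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\title{$b$-Bit Random Projections, Nonlinear Hashing, and\\ the Order of the Best Gap for Near Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hash tables for near neighbor search are often built by quantizing Gaussian random projections and using the string of codes as the key. Li, Mitzenmacher and Shrivastava found that about 2 bits per projection are enough for such tables. We ask how good a table can be when its key is an \textbf{arbitrary function of the codes}, chosen independently of the data and of the projection matrix.

\medskip\noindent Suppose a table for $N$ points may read $\kappa\ln N$ codes of $b$ bits, where $\kappa\ge6$ and each code comes from its own block of projections. For unit vectors with nonnegative correlations and approximation factor $c$, we prove that the best gap (query exponent) is
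\[
\Theta\Big(\frac1{c^2}+\frac1{2^b\,c\,\sqrt{\ln\kappa}}\Big),
\]
with absolute constants. Blocks of one projection suffice if $\kappa$ is bounded or far points have correlation at most $1/2$. If far points are orthogonal, $\kappa\to\infty$ and $c\gg 2^b\sqrt{\ln\kappa}$, the best gap is asymptotic to $\sqrt{2/\pi}\big/\big((2^b-1)c\sqrt{\ln\kappa}\big)$.

\medskip\noindent In this model, with $O(\log N)$ projections per table, $\log_2c\pm O(1)$ bits per projection are therefore necessary and sufficient for a gap of order $1/c^2$. With 2 bits, the number of projections must grow by a factor $e^{\Omega(c^2)}$.
\end{abstract}

\section{Introduction}

Quantized random projections serve two purposes in near neighbor search: they supply the keys of hash tables, and they supply similarity estimates for re-ranking. Li, Mitzenmacher and Shrivastava~\cite{LMS} studied both. For estimation, they showed that it pays to use all 16 combinations of two 2-bit codes, including those in which the codes differ. For hashing, they used exact agreement of codes, and found numerically that 2 or 3 bits suffice at high similarity and 1 or 2 bits otherwise.

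This paper determines how far the hashing results can be improved. The advantage of further bits is small only because exact agreement makes poor use of them. For general keys, the best gap falls in proportion to $2^{-b}$ until it reaches the order attained without quantization.

\subsection{Correlation and the Gap}

Unit vectors $u,v$ with correlation $\rho=\langle u,v\rangle$ have squared distance $2(1-\rho)$. As in~\cite{LMS}, we consider $\rho\ge0$, and fix a target similarity $\rho_0\in(0,1)$ and an approximation factor $1<c\le1/\sqrt{1-\rho_0}$. \emph{Near} pairs have correlation $\rho_0$. \emph{Far} pairs are $c$ times as distant, and have correlation
\[
\rho_c=1-c^2(1-\rho_0)\ge0 .
\]
Let $P^{(1)}$ and $P^{(2)}$ be the probabilities that a random hash function gives a near pair and a far pair the same key. The \emph{gap} is
\[
G=\frac{\ln(1/P^{(1)})}{\ln(1/P^{(2)})}.
\]
Locality sensitive hashing (LSH) answers a query among $N$ points with about $N^G$ tables and distance evaluations~\cite{IM}.

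\subsection{Random Projections, Codes, and Keys}

A \emph{projection} of $u$ is its inner product with a standard Gaussian vector. The projections $(x,y)$ of $(u,v)$ are standard normal with correlation $\rho$. Put $M=2^b$, $b\ge1$. A \emph{$b$-bit code} is a measurable map $Q:\mathbb R^m\to\{0,\dots,M-1\}$ applied to a block of $m$ independent projections. Any finite $m$ is allowed, and the code is \emph{scalar} if $m=1$.

A \emph{scheme} consists of $K$ codes, applied to disjoint blocks, and a function $h$ that maps the resulting string to a key. The codes and $h$ may be random, but are independent of the data and the projections. An \emph{exact-match} scheme uses the string itself as the key. By the Hermite expansion, the collision probability of any scheme is a power series in $\rho$ with nonnegative coefficients. It is thus nondecreasing on $[0,1]$, and $G\le1$.

The \emph{cost} of a scheme is $K/\ln(1/P^{(2)})$. Concatenating independent copies changes neither the cost nor the gap. A table for $N$ points needs $P^{(2)}\approx1/N$, so at cost $\kappa$ it reads about $\kappa\ln N$ codes. We write $G^*(b,\kappa)$ for the infimum of the gap over schemes with $b$-bit codes and cost at most $\kappa$.

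\subsection{Main Results}

\begin{theorem}\label{thm:order}
There is an absolute constant $C$ such that, for all $b\ge1$, $\kappa\ge6$ and all $\rho_0,c$ as above,
\[
\frac1C\Big(\frac1{c^2}+\frac1{2^bc\sqrt{\ln\kappa}}\Big)\le G^*(b,\kappa)\le C\Big(\frac1{c^2}+\frac1{2^bc\sqrt{\ln\kappa}}\Big).
\]
Scalar codes attain the upper bound when $\rho_c\le1/2$. For every $\rho_c$, scalar codes attain the gap $C\big(1/c^2+1/(2^bc)\big)$ at cost at most $6$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\rho_c=0$. If $\kappa\to\infty$ and $c/(2^b\sqrt{\ln\kappa})\to\infty$, with $b$ fixed or varying, then
\[
G^*(b,\kappa)=(1+o(1))\,\frac{\sqrt{2/\pi}}{(2^b-1)\,c\,\sqrt{\ln\kappa}} .
\]
This is attained by a scalar code whose cells are intervals.
\end{theorem}

So a gap of order $1/c^2$ is possible exactly when $\ln\kappa=\Omega(c^2/4^b)$. In the regime of Theorem~\ref{thm:sharp}, the second bit divides the best gap by 3. Equivalently, 1-bit codes need cost $\kappa^{9-o(1)}$ to match 2-bit codes of cost $\kappa$.

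Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} gives the constructions. Section~\ref{sec:other} compares them with earlier work. Section~\ref{sec:two} returns to the 2-bit code of~\cite{LMS}.

\section{A Lower Bound for All Functions of the Codes}\label{sec:lower}

The lower bounds come from one non-asymptotic inequality. Put $G_0=1/(2c^2-1)$.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1$ and
\[
\gamma=\frac{\sqrt2\;\delta^{G_0}}{(M-1)\,c\,\big(\sqrt{\pi\ln(1/\delta)}+15\big)} .
\]
Every scheme with $K$ codes of $b$ bits satisfies $P^{(1)}\le\big(e^{\delta K}P^{(2)}\big)^{\gamma}$.
\end{theorem}

Note that $\gamma<0.1$. The proof has three ingredients. A function of one code takes at most $M$ values, so Gaussian isoperimetry on its level sets gives a logarithmic Sobolev inequality. Rare symbols spoil this inequality, and we charge for them using effective resistances. The charged inequality then tensorizes.

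We write $\phi,\Phi$ for the standard normal density and distribution function. The hazard rate $\lambda(t)=\phi(t)/\Phi(-t)$ is increasing, satisfies $\lambda(t)\ge\max\{t,\sqrt{2/\pi}\}$ for $t\ge0$, and has $\lambda(t)\sim t$ as $t\to\infty$. We use three published facts. In the first two, $X,Y$ are standard Gaussian vectors with coordinatewise correlation $\rho\ge0$, and $A$ is a set of Gaussian measure $p$.

\begin{itemize}
\item[(F1)] For given $p$, half-spaces minimize $\Pr(X\in A,\,Y\notin A)$~\cite{Borell}.
\item[(F2)] $\Pr(X\in A,\,Y\in A)\le p^{2/(1+\rho)}$, by hypercontractivity~\cite{Nelson}.
\item[(F3)] In a connected network on $n$ vertices with conductances $c_{ij}$, the effective resistance
\[
R(i,j)=\sup_f\frac{(f(i)-f(j))^2}{\sum_{k<l}c_{kl}(f(k)-f(l))^2}
\]
is a metric~\cite{KR}, and $\sum_{i<j}c_{ij}R(i,j)=n-1$~\cite{Foster}.
\end{itemize}

\subsection{Reduction to Orthogonal Far Points}\label{sec:reduce}

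Write the projections of the two points as $\sqrt{\rho_c}\,W+\sqrt{1-\rho_c}\,X$ and $\sqrt{\rho_c}\,W+\sqrt{1-\rho_c}\,Y$, where $W$ is an independent standard Gaussian vector. (The same shift is used for correlation estimation in~\cite{HLPS}.) For a far pair, $X$ and $Y$ are independent. For a near pair, they have correlation $1-1/c^2$.

Given $W$ and the randomness of the scheme, we have a deterministic scheme in $X,Y$ with the same $K$, $M$ and block sizes. By Jensen's inequality, a bound $P^{(1)}\le(C'P^{(2)})^\gamma$ with $\gamma\le1$ survives averaging. So in this section the scheme is deterministic, $\rho_c=0$, and $\rho_0=\cos\theta=1-1/c^2$. Then
\begin{equation}\label{eq:theta}
\sqrt2/c\le\theta\le\pi/(2c),\qquad \tan^2(\theta/2)=G_0 .
\end{equation}
Summing (F2) over the buckets and applying Jensen's inequality gives the known bound (see~\cite{MNP,AR16})
\begin{equation}\label{eq:known}
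G\ge G_0\ge 1/(2c^2).
\end{equation}

\subsection{Small Sets and Rare Symbols}

\begin{lemma}\label{lem:iso}
If $A$ has Gaussian measure $0<p\le1/2$, $\ell\ge0$, and $X,Y$ have correlation $\cos\theta$, then
\[
p\,\big(2+\min\{\ell,\ln(1+1/p)\}\big)\le\frac{e^{\ell G_0}}{\theta}\big(\sqrt{\pi\ell}+4\sqrt{2\pi}\big)\Pr(X\in A,\,Y\notin A).
\]
\end{lemma}

\begin{proof}
Let $p=\Phi(-t)$ and $\beta(t)=\Pr(y\le t\mid x>t)$. By (F1), the probability on the right is at least $p\beta(t)$. Differentiating the orthant probability in the correlation, as in~\cite{LMS}, gives
\begin{equation}\label{eq:cross}
\Pr(x>t,\,y\le t)=\frac1{2\pi}\int_0^\theta e^{-t^2/(1+\cos\varphi)}\,d\varphi .
\end{equation}
Since $2/(1+\cos\varphi)=1+\tan^2(\varphi/2)\le1+G_0$, we obtain
\begin{equation}\label{eq:beta}
\beta(t)\ge\frac{\theta}{\sqrt{2\pi}}\,\lambda(t)\,e^{-G_0t^2/2}.
\end{equation}
Also $\beta$ is increasing. Indeed, $y-t=(x-t)\cos\theta-t(1-\cos\theta)+z\sin\theta$ with $z$ an independent normal, and the law of $x-t$ given $x>t$ decreases stochastically in $t$ because $\lambda$ increases.

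Put $\tau=\sqrt{2\ell}$. If $t\le\tau$, then $1/p=\sqrt{2\pi}\,\lambda(t)e^{t^2/2}$ gives
\[
2+\ln(1+1/p)\le2+\ln\frac3{2p}\le\frac{t^2}2+3.33+\ln\lambda(t)\le\frac{t^2}2+2.33+\lambda(t)\le\lambda(t)\Big(\frac\tau2+4\Big),
\]
and we apply (\ref{eq:beta}) at $t$. If $t>\tau$, then $2+\ell\le\lambda(\tau)(\tau/2+4)$, and we apply $\beta(t)\ge\beta(\tau)$ and (\ref{eq:beta}) at $\tau$.
\end{proof}

Now fix one code $Q$. Let $a=Q(X)$ and $a'=Q(Y)$ for a near pair, let $\mu$ be the law of $a$, and delete the symbols of probability zero. Expectations of functions of a symbol are taken under $\mu$. On $L^2(\mu)$ define
\[
Tf(i)=\E[f(a')\mid a=i],\qquad \En(f)=\tfrac12\E(f(a)-f(a'))^2=\langle f,(I-T)f\rangle .
\]
The operator $T$ is positive semidefinite, since it is a compression of the Gaussian noise operator.

\begin{lemma}\label{lem:res}
There is a function $s\ge0$ with $\E s\le1$ such that, for every $f$, every median $f_*$ of $f(a)$, and every symbol $i$,
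\[
(f(i)-f_*)^2\le\frac{4\pi(M-1)}{\theta}\,s(i)\,\En(f).
\]
\end{lemma}

\begin{proof}
If there is only one symbol, take $s=0$. Otherwise give the symbols the conductances $c_{ij}=\Pr(a=i,a'=j)>0$. The energy in (F3) is then $\En(f)$, so $\E R(a,a')\le2(M-1)$.

Let $n=\lceil\pi/(2\theta)\rceil$, so $2\le n\le\pi/\theta$. There are unit vectors $u_0,\dots,u_n\in\mathbb R^3$ with consecutive angles $\theta$ and $u_0\perp u_n$: take $n-2$ steps along a great circle, and cover the remaining angle, which lies in $(\theta,2\theta]$, by two sides of an isosceles triangle. Code all these vectors with the same projections. The codes of $u_0$ and $u_n$ are independent, so the triangle inequality for $R$ gives
\[
\E\bar R\le2n(M-1)\le\frac{2\pi(M-1)}\theta,\qquad\text{where }\bar R(i)=\sum_j\mu(j)R(i,j).
\]
The symbols $j$ with $|f(i)-f(j)|\ge|f(i)-f_*|$ have total mass at least $1/2$. Hence $(f(i)-f_*)^2\le2\bar R(i)\En(f)$. Take $s=\theta\bar R/(2\pi(M-1))$.
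\end{proof}

\subsection{One Code}

\begin{lemma}\label{lem:one}
If $r>0$ and $\E[r(1+\delta s)]\le1$, then $\langle f,Tf\rangle\le\E[f^2r^{-\gamma}]$ for every $f$.
\end{lemma}

\begin{proof}
Since $r^{-\gamma}\ge1-\gamma\ln r$, it suffices to show $\gamma\,\E[f^2\ln r]\le\En(f)$. Let $f_0<\dots<f_n$ be the values of $f$, where $n\le M-1$. Let $f_*$ be one of them that is a median, and put $g=f-f_*$.

We first remove the constant, in the manner of Rothaus~\cite{Rothaus}. With $\ln_+=\max\{\ln,0\}$, we have pointwise
\begin{equation}\label{eq:roth}
(f_*+g)^2\ln r\le f_*^2(r-1)+g^2(2+\ln_+r).
\end{equation}
To see this, let $r=e^z$ with $z\ne0$. The maximum over $f_*$ of $(f_*+g)^2z-f_*^2(e^z-1)$ is $g^2\big(z+z^2/(e^z-1-z)\big)$. For $z>0$ the fraction is at most 2. For $z<0$, the inequality $z+z^2/(e^z-1-z)\le2$ is equivalent to $\tanh(|z|/2)\le|z|/2$.

Put $\ell=\ln(1/\delta)$ and $V=2+\min\{\ell,\ln_+r\}$. Then $2+\ln_+r\le V+\delta r/e$. As $\E r\le1$, (\ref{eq:roth}) gives
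\[
\E[f^2\ln r]\le\E[g^2V]+\E[g^2\delta r]/e .
\]
By Lemma~\ref{lem:res} and $\E[\delta rs]\le1$, the second term is at most $(4\pi/e)(M-1)\En(f)/\theta$.

For the first term, let $\Delta_i=f_i-f_{i-1}$. Let $A_i=\{f\ge f_i\}$ if $f_i>f_*$, and $A_i=\{f<f_i\}$ otherwise. Then $\mu(A_i)\le1/2$, and
\[
|g|=\sum_i\Delta_i1_{A_i},\qquad |f(a)-f(a')|=\sum_i\Delta_i\,|1_{A_i}(a)-1_{A_i}(a')| .
\]
It follows that
\[
g^2\le(M-1)\sum_i\Delta_i^21_{A_i},\qquad \En(f)\ge\sum_i\Delta_i^2\Pr(a\in A_i,\,a'\notin A_i).
\]
If $\mu(A)=p$, then $\E[r\mid A]\le1/p$, so Jensen's inequality gives $\E[V1_A]\le p(2+\min\{\ell,\ln(1+1/p)\})$. Applying Lemma~\ref{lem:iso} to each $Q^{-1}(A_i)$ yields
\[
\E[g^2V]\le\frac{(M-1)\,\delta^{-G_0}}{\theta}\big(\sqrt{\pi\ell}+4\sqrt{2\pi}\big)\En(f).
\]
Finally, $4\sqrt{2\pi}+4\pi/e<15$ and $\theta\ge\sqrt2/c$.
\end{proof}

\subsection{$K$ Codes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
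Let $\mu_j,T_j,s_j$ belong to the $j$th code. Now $a,a'$ denote the strings of a near pair, and $\mu=\bigotimes_j\mu_j$. Put $S(a)=\prod_j(1+\delta s_j(a_j))$, so that $\E S\le e^{\delta K}$. For a strictly positive distribution $\nu$ on strings, define
\[
r_j(a_1,\dots,a_j)=\frac{\nu(a_j\mid a_1,\dots,a_{j-1})}{\mu_j(a_j)\,(1+\delta s_j(a_j))}.
\]
For each fixed prefix, $r_j$ satisfies the hypothesis of Lemma~\ref{lem:one}.

Let $D_j$ be multiplication by $(r_1\cdots r_j)^{-\gamma}$. By induction,
\[
T_1\otimes\dots\otimes T_j\ \preceq\ D_{j-1}\otimes T_j\ \preceq\ D_j .
\]
The first step uses $T_j\succeq0$. For the second, $D_{j-1}\otimes T_j$ is block diagonal over prefixes, and Lemma~\ref{lem:one} applies to each block.

We have $r_1\cdots r_K=\nu/(\mu S)$. Test the inequality for $j=K$ on the indicator of a nonempty set $A$ of strings, and let $\nu$ tend to $\mu(\cdot\mid A)$. This gives
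\begin{equation}\label{eq:bucket}
\Pr(a\in A,\,a'\in A)\le\mu(A)^\gamma\,\E[1_AS^\gamma].
\end{equation}
Let $A(a)$ be the bucket that contains $a$, so $P^{(2)}=\E\,\mu(A(a))$. Sum (\ref{eq:bucket}) over the buckets and use H\"older's inequality with weights $\gamma,\gamma,1-2\gamma$:
\[
P^{(1)}\le\E\big[\mu(A(a))^\gamma S^\gamma\big]\le\big(P^{(2)}\big)^\gamma(\E S)^\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:order} and~\ref{thm:sharp}]
At cost at most $\kappa$, Theorem~\ref{thm:lower} gives $G\ge(1-\delta\kappa)\gamma$.

For Theorem~\ref{thm:order}, take $\delta=1/(2\kappa)$. If $G_0\ln(2\kappa)\le1$, then $\delta^{G_0}\ge1/e$ and $G=\Omega(1/(Mc\sqrt{\ln\kappa}))$, which we combine with (\ref{eq:known}). Otherwise $\ln(2\kappa)>c^2$. Then $1/(Mc\sqrt{\ln\kappa})=O(1/c^2)$, and (\ref{eq:known}) alone suffices.

For Theorem~\ref{thm:sharp}, take $\delta=1/(\kappa\ln\kappa)$. Then $\delta\kappa\to0$, $\delta^{G_0}\to1$ and $\ln(1/\delta)\sim\ln\kappa$.
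\end{proof}

\section{Nonlinear Hashing}\label{sec:upper}

An exact-match table separates two points whenever a threshold lies between their projections. We instead let a crossing make a small change in a unit vector. Replacing one step by $M-1$ smaller steps multiplies the number of crossings by $M-1$, but divides the squared length of each step by $(M-1)^2$.

\subsection{From Inner Products to Collisions}

The following lemma is the correlated sampling argument from work on parallel repetition and foams~\cite{BHHRRS,KORW}. We include a proof in the form that we need.

\begin{lemma}\label{lem:round}
Let $\psi$ map a group of $n$ (possibly random) codes to a unit vector with finitely many coordinates, all nonnegative. Let $\Lambda_1>0$ and $\Lambda_2\in(0,1)$ be the values of $\E\langle\psi(a),\psi(a')\rangle$ for near and far pairs. For every $\varepsilon>0$, some scheme using these codes has cost at most $n/\ln(1/\Lambda_2)$ and gap at most $\ln\Lambda_1/\ln\Lambda_2+\varepsilon$.
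\end{lemma}

\begin{proof}
Take $k$ independent groups. A point defines the distribution $\alpha_J=\prod_{i\le k}\psi_{J_i}(a^{(i)})^2$ on $k$-tuples $J$ of coordinates. Draw a shared independent sequence $(J^t,U^t)$, with $J^t$ a uniform tuple and $U^t$ uniform on $[0,1]$. The key is the first $t$ with $U^t<\alpha_{J^t}$.

Points with distributions $\alpha,\alpha'$ collide with probability $\sum_J\min(\alpha_J,\alpha'_J)/\sum_J\max(\alpha_J,\alpha'_J)$. The denominator lies in $[1,2]$. Since $\min(\alpha_J,\alpha'_J)\le\sqrt{\alpha_J\alpha'_J}$, we get $P^{(2)}\le\Lambda_2^k$.

For a near pair, weight the triple $(a,a',j)$ by $\psi_j(a)\psi_j(a')/\Lambda_1$, and put $\xi=\ln(\psi_j(a)/\psi_j(a'))$. Under this probability law $\xi$ is symmetric, because $a,a'$ are exchangeable. The inequality $xy\ln^2(x/y)\le(x-y)^2$ gives $\E\xi^2\le2(1-\Lambda_1)/\Lambda_1$. With independent copies $\xi_i$, Jensen's inequality yields
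\[
2P^{(1)}\ge\E\sum_J\min(\alpha_J,\alpha'_J)=\Lambda_1^k\,\E e^{-|\xi_1+\dots+\xi_k|}\ge\Lambda_1^k\,e^{-\sqrt{2k(1-\Lambda_1)/\Lambda_1}} .
\]
Now take $k$ large.
\end{proof}

Both constructions below round a function $F:\mathbb R\to[0,1]$ to $M$ levels:
\[
f(x)=\frac{\lfloor(M-1)F(x)+q\rfloor}{M-1},\qquad q\text{ uniform on }[0,1).
\]
Let $\zeta=|F(x)-F(y)|$. Then $(M-1)|f(x)-f(y)|$ has mean $(M-1)\zeta$ and equals the floor or the ceiling of this mean. Its variance is therefore at most its mean, and
\begin{equation}\label{eq:stair}
\zeta^2\le\E_q(f(x)-f(y))^2\le\zeta^2+\frac{\zeta}{M-1}.
\end{equation}

\subsection{A Periodic Code}\label{sec:periodic}

Like the quantizers of~\cite{Boufounos}, this code reuses its symbols along the line. Let $d=2(1-\rho_c)$, let $q'$ be uniform on $[0,2)$, and put
\[
F(x)=\operatorname{dist}\big(x/\sqrt d+q',\,2\mathbb Z\big),\qquad \psi=\big(\cos\tfrac\pi2f,\ \sin\tfrac\pi2f\big),\qquad n=1 .
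\]
For $|z|\le1$ we have $z^2\le1-\cos(\pi z/2)\le\pi^2z^2/8$.

For a far pair, $(x-y)/\sqrt d$ is standard normal. The first Fourier term of $\operatorname{dist}(x,2\mathbb Z)$ is $-(4/\pi^2)\cos\pi x$. By Parseval's identity in $q'$ and (\ref{eq:stair}),
\[
1-\Lambda_2\ge\E\zeta^2\ge\frac{16}{\pi^4}\big(1-e^{-\pi^2/2}\big)>0.16 .
\]
So $\ln(1/\Lambda_2)>1/6$, and the cost in Lemma~\ref{lem:round} is at most 6.

For a near pair, $\zeta\le|x-y|/\sqrt d$, and $(x-y)/\sqrt d$ has variance $1/c^2$. Hence
\[
1-\Lambda_1\le\frac{\pi^2}8\Big(\frac1{c^2}+\frac{\sqrt{2/\pi}}{(M-1)c}\Big).
\]
For $c\ge2$ this is below $0.81$, so $\ln(1/\Lambda_1)=O(1-\Lambda_1)$. For $c<2$ we use $G\le1$. In both cases $G=O(1/c^2+1/(Mc))$, which is the last claim of Theorem~\ref{thm:order}.

\subsection{A Code in the Gaussian Tail}

Suppose $\rho_c\le1/2$, and let $\theta=\arccos\rho_0$. Since $1-\rho_0\le1/c^2$, we have $\theta\le\pi/(2c)$. For $t>0$ and $0<\eta\le1$, let $F$ be 0 up to $t$, equal to 1 from $t+\eta/t$ on, and linear in between. Put $p=\Phi(-t)$ and $p'=\Phi(-t-\eta/t)$.

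In this subsection, $o(1)$ refers to $t\to\infty$ and is uniform in all other parameters. The properties of $\lambda$ give $p/p'=(1+o(1))e^\eta$ and $\phi(t)/p'=(1+o(1))\,te^\eta$.

Join the projections of a near pair by the path $x\cos\varphi+z\sin\varphi$, $0\le\varphi\le\theta$, where $z$ is an independent normal. At each $\varphi$, position and velocity are independent standard normals. Therefore
\[
\E\zeta\le\theta\sqrt{2/\pi}\;\E|F'|\le\theta\sqrt{2/\pi}\,\phi(t),\qquad \E\zeta^2\le\theta^2\,\E F'^2\le\theta^2\phi(t)\,t/\eta .
\]
By (\ref{eq:stair}), we can fix $q$ so that near pairs satisfy
\begin{equation}\label{eq:tailstep}
\E(f(x)-f(y))^2\le\phi(t)\Big(\frac{\theta^2t}\eta+\frac{\theta\sqrt{2/\pi}}{M-1}\Big).
\end{equation}
The code $f$ is monotone, vanishes for $x\le t$, and equals 1 for $x\ge t+\eta/t$. Take
\[
n=1+\lceil t^2/p'\rceil,\qquad Z=\big(\sqrt p,\,f(x_1),\dots,f(x_n)\big),\qquad \psi=Z/\|Z\| .
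\]

\begin{lemma}\label{lem:tail}
This construction has $n=e^{(1+o(1))t^2/2}$ and
\[
1-\Lambda_1\le(1+o(1))\,e^\eta\Big(\frac{\theta^2t^2}{2\eta}+\frac{\theta t}{\sqrt{2\pi}\,(M-1)}\Big),\qquad
\ln\frac1{\Lambda_2}\ge(1-o(1))\,\frac{1-\rho_c}{1+\rho_c}\cdot\frac{t^2}2 .
\]
\end{lemma}

\begin{proof}
The estimate of $n$ follows from $p'=e^{-(1+o(1))t^2/2}$. Let $B$ count the indices $j\ge2$ with $x_j\ge t+\eta/t$, and define $B'$ and $Z'$ likewise for the second point. Then $\|Z\|^2\ge p+B$, and $(B,B')$ is independent of $(x_1,y_1)$.

The variable $B$ is binomial with parameters $n-1$ and $p'$. For $B\ge1$ we have $\frac1B\le\frac1{B+1}+\frac3{(B+1)(B+2)}$. The standard binomial identities and $np'\sim t^2$ give
\[
\E\frac1{\sqrt{(p+B)(p+B')}}\le\E\frac1{p+B}\le\frac1{np'}+\frac3{(np')^2}+\frac{e^{-t^2}}p=\frac{1+o(1)}{np'} .
\]

For a near pair, use $1-\langle\psi,\psi'\rangle\le\|Z-Z'\|^2/(2\|Z\|\|Z'\|)$ and the symmetry among the $n$ coordinates. This gives $1-\Lambda_1\le(1+o(1))\,\E(f(x)-f(y))^2/(2p')$, and (\ref{eq:tailstep}) proves the first bound.

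For a far pair, $\E f(x)f(y)\le p^{2/(1+\rho_c)}$ by (F2). Hence, for large $t$,
\[
\Lambda_2\le\big(p+np^{2/(1+\rho_c)}\big)\frac{1+o(1)}{np'}\le3\,p^{(1-\rho_c)/(1+\rho_c)} .\qedhere
\]
\end{proof}

\subsection{The Choice of $t$}

For large $t$ we have $\ln(1/\Lambda_2)\ge1$, so the cost in Lemma~\ref{lem:round} is at most $n$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Fix $\eta\in(0,1)$ and take $t=(1-\eta)\sqrt{2\ln\kappa}$. Eventually $n\le\kappa$. Since $\theta\sim\sqrt2/c$, we have $M\theta t\to0$. So the second term in the bound on $1-\Lambda_1$ dominates, and it tends to zero. Lemmas~\ref{lem:round} and~\ref{lem:tail} give
\[
G^*\le(1+o(1))\frac{2e^\eta\theta}{\sqrt{2\pi}\,(M-1)\,t}=(1+o(1))\frac{e^\eta}{1-\eta}\cdot\frac{\sqrt{2/\pi}}{(M-1)c\sqrt{\ln\kappa}} .
\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:order}]
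Put $\eta=1$ and $t=\min\{\sqrt{\ln\kappa},\,c/10\}$, and let $t_0$ be a large absolute constant. If $t<t_0$, then $\kappa$ or $c$ is bounded, and the periodic code suffices.

Suppose $t\ge t_0$ and $\rho_c\le1/2$. Then $n\le e^{t^2}\le\kappa$ and $\theta t\le\pi/20$, so Lemma~\ref{lem:tail} gives $\Lambda_1\ge1/2$. Hence
\[
G^*=O\Big(\theta^2+\frac\theta{Mt}\Big)=O\Big(\frac1{c^2}+\frac1{Mc\sqrt{\ln\kappa}}\Big).
\]

If $\rho_c>1/2$, replace each projection by a sum of random Fourier features~\cite{RR} of a block:
\[
\tilde x=\sqrt{2/m}\,\sum_{i\le m}\cos(\omega x_i+q_i),\qquad \omega^2=\frac{\ln2}{1-\rho_c},
\]
where the $q_i$ are independent and uniform on $[0,2\pi)$. As $m\to\infty$, the pair $(\tilde x,\tilde y)$ converges in law to a standard normal pair with correlation $e^{-\omega^2(1-\rho)}$. This correlation is $1/2$ for far pairs and $2^{-1/c^2}\ge1-1/c^2$ for near pairs, so the preceding case applies to the limit. The numbers $\Lambda_1,\Lambda_2$ are expectations of bounded, almost everywhere continuous functions, so they converge. A large finite $m$ therefore gives the same bounds.
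\end{proof}

\section{Other Common Hashing Schemes}\label{sec:other}

\subsection{Earlier Bounds}

Without a limit on bits or projections, Andoni and Indyk~\cite{AI} attain the gap $1/c^2+o(1)$ in Euclidean space, and spherical hashing attains $G_0+o(1)$ for orthogonal far points~\cite{AR15}. The lower bounds of~\cite{MNP,OWZ,AR16,ALRW} show that the order $1/c^2$ is optimal. Their Hamming space versions give the order $1/c$ for functions of sign bits. They do not describe what happens between sign bits and unquantized projections.

The closest lower bound that we know is due to Andoni et al.~\cite{AILRS}, who bound the gap of a spherical hash function in terms of its number of values; see also~\cite{Laarhoven}. Such a bound carries over to concatenations, but not to other functions of the string of values. Dubiner~\cite{Dubiner} gives information bounds for bucketing strings drawn from a given product distribution. Gordon, Miller and Ostapenko~\cite{GMO} show that decoding an error-correcting code can beat exact matching of bits. For binary vectors, the exponent in Lemma~\ref{lem:round} has the same form as that of Christiani and Pagh~\cite{CP}. To our knowledge, no earlier result optimizes over both the codes and the key, or finds the dependence on $b$ and $\kappa$.

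\subsection{Exact Matching of Scalar Codes}

Sign hashing~\cite{Charikar}, quantization with a random offset~\cite{DIIM}, and quantization without an offset~\cite{LMS,LMS14} are exact-match schemes with scalar codes. Sign hashing already has $G\le1/c$. The next result explains why further bits gain little in this class.

\begin{theorem}\label{thm:exact}
For $c\ge40$, every exact-match scheme with scalar codes, over any countable alphabets, has $G\ge1/(3c)$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:reduce} and multiplicativity, it suffices to treat one deterministic code with $\rho_c=0$. Let $P(\varphi)$ be its collision probability at angle $\varphi\in(0,\pi/2]$. Put $\ell=\ln(1/P(\pi/2))$ and $\ell_1=\ln(1/P(\theta))$. We must show $\ell_1\ge\ell/(3c)$.

The likelihood ratio of a normal pair at angle $\varphi$ to an independent pair has second moment $1/\sin^2\varphi$. By Cauchy--Schwarz,
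\begin{equation}\label{eq:cs}
P(\varphi)\le e^{-\ell/2}/\sin\varphi .
\end{equation}
Split an arc of angle $\varphi$ into $\lceil\varphi/\theta\rceil$ equal pieces, as in~\cite{KO}. A union bound and monotonicity give
\begin{equation}\label{eq:arc}
1-P(\varphi)\le\lceil\varphi/\theta\rceil\,(1-P(\theta))\le\big(c\varphi/\sqrt2+1\big)\,\ell_1 .
\end{equation}

If $\ell\le2$, then (\ref{eq:arc}) at $\varphi=\pi/2$ gives $0.43\,\ell\le1.14\,c\,\ell_1$.

If $2<\ell\le3\ln c$, choose $\sin\varphi=2e^{-\ell/2}$, so $P(\varphi)\le1/2$ by (\ref{eq:cs}). Both $\ell e^{-\ell/2}$ and $\varphi/\sin\varphi$ decrease with $\ell$, so $\ell\varphi\le2\arcsin(2/e)<1.66$. Then (\ref{eq:arc}) gives $\ell\le(2.35\,c+6\ln c)\,\ell_1\le3c\,\ell_1$.

If $\ell>3\ln c$, then (\ref{eq:cs}) and $\sin\theta\ge1/c$ give $\ell_1\ge\ell/2-\ln c\ge\ell/6$.
\end{proof}

\section{2-Bit Hashing and Stored Codes}\label{sec:two}

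\subsection{The Code with Thresholds $-w,0,w$}

With a nonlinear key, the 2-bit code of~\cite{LMS} already breaks the bound of Theorem~\ref{thm:exact}. The width $w$ should be small, unlike the widths recommended there for exact matching.

\begin{theorem}\label{thm:twobit}
Let $\rho_c=0$, $\theta=\arccos\rho_0$ and $w=\sqrt\theta$. As $c\to\infty$, the code with thresholds $-w,0,w$ admits schemes whose cost is at most $1+o(1)$ times that of sign hashing, and whose gap is at most $3-\frac{3\sqrt3}2+o(1)\approx0.402$ times that of sign hashing. In particular, $G<0.27/c$ for large $c$.
\end{theorem}

\begin{proof}
Sign hashing has cost $1/\ln2$ and gap $(1+o(1))\,\theta/(\pi\ln2)$. Map the symbol $i\in\{0,1,2,3\}$ to $\psi=(\cos\frac{i\pi}6,\sin\frac{i\pi}6)$. Since $w\to0$, we have $\Lambda_2=\|\E\psi\|^2\to1/2$.

By (\ref{eq:cross}), each of the three thresholds separates a near pair with probability $(1+o(1))\theta/\pi$. Two of them do so with probability at most $\Pr(|x-y|\ge w)\le2e^{-1/(2\theta)}=o(\theta)$. Hence $1-\Lambda_1=(3+o(1))(1-\cos\frac\pi6)\,\theta/\pi$. Apply Lemma~\ref{lem:round} and $\theta\sim\sqrt2/c$.
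\end{proof}

\subsection{Indexes Built from Stored Codes}

One might store a single string of $K$ codes per point, as is done for re-ranking, and build the whole index from it. The lower bound then also covers multi-probe tables and filters. Describe the index by sets of strings $A_i,B_i$. A data point is placed in bucket $i$ if its string lies in $A_i$, and a query opens bucket $i$ if its string lies in $B_i$. Put
\[
C_1=\sum_i\mu(A_i),\qquad C_2=\sum_i\mu(B_i),\qquad C_3=N\sum_i\mu(A_i)\mu(B_i).
\]
These are the expected numbers of copies of a point, of buckets opened, and of entries retrieved from $N$ points orthogonal to the query.

\begin{theorem}
Let $\rho_c=0$, fix the codes and the sets $A_i,B_i$, and let $\delta,\gamma$ be as in Theorem~\ref{thm:lower}. If a near pair meets in some bucket with probability at least $1/2$, then $\max\{C_1,C_2,C_3\}\ge\frac15(Ne^{-\delta K})^\gamma$.
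\end{theorem}

\begin{proof}
By Markov's inequality, $\Omega=\{S\le8e^{\delta K}\}$ has measure at least $7/8$. The operator $\bigotimes_jT_j$ is positive semidefinite. So Cauchy--Schwarz, (\ref{eq:bucket}) and H\"older's inequality give
\begin{align*}
\frac14&\le\sum_i\Pr(a\in A_i\cap\Omega,\ a'\in B_i\cap\Omega)\le(8e^{\delta K})^\gamma\sum_i\big(\mu(A_i)\mu(B_i)\big)^{(1+\gamma)/2}\\
&\le\big(8e^{\delta K}C_3/N\big)^\gamma\,(C_1C_2)^{(1-\gamma)/2}.
\end{align*}
Finally, $4\cdot8^\gamma<5$.
\end{proof}

\section{Conclusion}

For exact matching of scalar codes and large $c$, the gap has order $1/c$ at best, however many bits are kept. For arbitrary functions of independent $b$-bit codes, the best gap has order $1/c^2+1/(2^bc\sqrt{\ln\kappa})$, and we have found the leading constant for orthogonal far points when $\kappa$ is large and quantization dominates.

Two questions remain. For scalar codes with $\rho_c$ close to 1, our bounds differ by a factor of up to $\sqrt{\ln\kappa}$, because the matching construction uses blocks. Also, our cost counts codes and not running time. The sampling in Lemma~\ref{lem:round} takes expected time that is independent of $N$ but exponential in $k$, and we do not know how much of the gain a practical key can retain.

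\end{document}
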